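# Semi-Instrumental Variables: An Exact Identity and a Minimax Optimal Test

Claude

*Autonomous unpublished manuscript*

## Abstract

In an additive causal model, a semi-instrument for $X$ and $Y$ is an exogenous variable whose direct effect on $Y$ is an affine function of its effect on $X$. Chu, Scheines and Spirtes (2001) characterized semi-instruments by two population conditions, assuming differentiability and a joint density, but obtained no test with error guarantees. We give an integral identity that eliminates both the effect of $X$ and the confounding. It reduces the characterization to one condition, needs no smoothness, and covers discrete candidates under a support condition whose constant is sharp. We then determine how small a violation can be detected. If a $d$-dimensional candidate has effects of Hölder smoothness $\alpha$ on $X$ and $\beta$ on $Y$, the minimax separation rate is $n^{-2\gamma/(4\gamma+d)}$, where $\gamma=\min(\alpha,\beta)$. This holds for all $\alpha,\beta>0$ and all $d$, with no logarithmic factor. The effect of $X$ and the confounding function may be arbitrary locally bounded measurable functions.

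## 1 INTRODUCTION

When $X$ and its effect $Y$ share an unmeasured cause, regression does not tell us what an intervention on $X$ would do. An instrument $Z$ can, provided it has no direct effect on $Y$. It is therefore useful to know how well data can reveal such an effect.

Suppose that $Z$, $X$ and $Y$ are observed, and that

$$X=f(Z)+U \tag{1}$$
$$Y=s(X)+g(Z)+\epsilon_Y \tag{2}$$
$$E[\epsilon_Y\mid Z,U]=h(U). \tag{3}$$

Here $U$ has mean zero and is independent of $Z$, the variables $Y$ and $\epsilon_Y$ are integrable, and all functions are real and measurable. The regression of $Y$ on $Z$ and $U$ is

$$m(z,u)=s(f(z)+u)+g(z)+h(u). \tag{4}$$

$Z$ is an instrument if $g$ is constant. It is a *semi-instrument* if $g(Z)=af(Z)+b$ almost surely for some constants $a,b$. In that case $g(Z)=aX-aU+b$ can be absorbed into $s$ and $\epsilon_Y$, so the data could have come from an instrument. We accordingly measure a violation by

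$$\Delta=\inf_{a,b}\left(E[\{g(Z)-af(Z)-b\}^2]\right)^{1/2}.$$

Theorem 1 of Chu et al (2001) assumes that $Z$ is independent of $(U,\epsilon_Y)$, that $(X,U)$ has a joint density, and that $f,g,s,h$ are differentiable. It states that $Z$ is a semi-instrument exactly when

$$E[Y\mid X,U]\text{ is additive in }X\text{ and }U,\quad\text{and}\quad \mathrm{Var}(Y\mid Z,U)=\mathrm{Var}(Y\mid f(Z),U). \tag{5}$$

Their test of (5) rejected true and false null hypotheses alike in their simulations. They attributed this to additive regression on the dependent predictors $X$ and $U$, and asked for a method that avoids the difficulty. Theorem 1 below extends their characterization. Theorem 2, our main result, gives such a method and shows that its detection rate cannot be improved.

## 2 PRIOR WORK

With a continuous treatment, instrument validity cannot be tested without structural assumptions (Pearl 1995, Gunsilius 2021). Tests exist for certain linear models (Xie et al 2022, Burauel 2023), and for nonseparable models under a local irrelevance condition (D'Haultfœuille et al 2024). Newey et al (1999) studied identification and estimation in the additive triangular model.

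The closest recent work is that of Guo et al (2024), extended to sets of instruments by Guo et al (2026). Their independence conditions characterize validity under completeness and distributional non-degeneracy assumptions, and the single-instrument test is shown to have asymptotic level and to be consistent. They also treat failures of exogeneity, which we do not. For exogenous candidates, we need neither of their two assumptions, and we obtain uniform error bounds with a matching lower bound.

The rate $n^{-2\gamma/(4\gamma+d)}$ is classical for detecting a directly observed signal (Ingster 1993, Guerre and Lavergne 2002). Breunig and Chen (2024) obtain optimal rates for hypotheses about a structural function when the instrument is assumed valid. Lapenta (2022) gives a bootstrap specification test with generated regressors, assuming smooth regression functions and a first stage estimated faster than $n^{-1/4}$. We allow arbitrarily slow polynomial first-stage rates. We know of no earlier minimax rate for the semi-instrument hypothesis.

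## 3 APPROACH

$Z$ is a semi-instrument when the points $(f(z),g(z))$ lie on a line, that is, when every triangle they form has area zero. Although $g$ is not identified, these areas are.

For three values $z_1,z_2,z_3$, write $f_i=f(z_i)$ and $g_i=g(z_i)$. Let $\sum_{\rm cyc}$ denote the sum over the three cyclic permutations of the indices. Twice the signed area is

$$D(z_1,z_2,z_3)=\sum_{\rm cyc}g_1(f_3-f_2).$$

**Lemma 1** *Let $m$ be any function of the form (4). If each $m(z_i,\cdot)$ is Lebesgue integrable on $[t+\min_k f_k,\,t+\max_k f_k]$, then*

$$\sum_{\rm cyc}\int_{t+f_2}^{t+f_3}m(z_1,u)\,du=D(z_1,z_2,z_3).$$

All proofs are in the appendix. The cancellation of $s$ is the one Shapiro (1973) used to solve Cauchy's functional equation.

### 3.1 SEMI-INSTRUMENTS WITHOUT SMOOTHNESS

A *gap* is a bounded component of the complement of the support of $f(Z)$.

**Theorem 1** *Consider the model (1)–(3), with $Z$ taking values in any measurable space. Assume one of the following:*

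*(i) There is an open interval of length $\ell\le\infty$ in which every set of positive Lebesgue measure has positive probability under the law of $U$, and every gap is shorter than $\ell/2$.*

*(ii) $U$ has a density, and there are no gaps.*

*Then $Z$ is a semi-instrument if and only if $E[Y\mid Z,X]=s_1(X)+h_1(U)$ almost surely for some measurable $s_1,h_1$. If $Z$ is independent of $(U,\epsilon_Y)$ and $EY^2<\infty$, this is also equivalent to (5). The constant $1/2$ in (i) cannot be increased.*

In particular, when $U$ has an everywhere positive density, the law of $Z$ is unrestricted. The original statement also needs some support condition.[^1]

[^1]: Let $U$ be uniform on $(-1,1)$, let $f(Z)=Z$ be uniform on $[0,1]\cup[4,5]$, and let a smooth $g$ equal $0$ on the first piece and $1$ on the second. Then $g(Z)$ is a function of $X$, so (5) holds, but $g$ is not affine.

### 3.2 THE OPTIMAL RATE OF TESTING

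Fix $d\ge1$, $\alpha,\beta,\lambda>0$, $u_0\in\mathbb R$ and $L>1$. Put $I_k=[u_0-k\lambda,u_0+k\lambda]$. Let $\mathcal P$ be the class of models (1)–(3) that satisfy four conditions:[^2]

1. *$Z$ has a density $q$ on $[0,1]^d$ with $1/L\le q\le L$.*
2. *$\|f\|_{C^\alpha}\le L$, $\|g\|_{C^\beta}\le L$, and $\mathrm{Var}\,f(Z)\ge1/L$.*
3. *$EU^2\le L$. On $I_3$, the law of $U$ has a twice continuously differentiable density $p$, with $1/L\le p\le L$ and $|p'|,|p''|\le L$.*
4. *For all $z$ and all $u\in I_3$, each of $|s(f(z)+u)|$, $|h(u)|$ and $E[\epsilon_Y^2\mid Z=z,U=u]$ is at most $L$.*

[^2]: The norm $\|\cdot\|_{C^\alpha}$ bounds the derivatives of order up to $\lceil\alpha\rceil-1$, and the Hölder constants of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones.

All of $f,g,s,h,p,q$ are unknown. No continuity is required of $s$, $h$ or $q$, and the interval $I_3$ may be short.

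**Theorem 2** *Let $\gamma=\min(\alpha,\beta)$, $\rho=n^{-2\gamma/(4\gamma+d)}$ and $0<\zeta<1/2$. There are positive constants $c_1,C_1,C_2,n_0$, depending only on $\zeta$ and the parameters of $\mathcal P$, such that the following hold for $n\ge n_0$ independent observations.*

*(a) The algorithm below rejects with probability at most $\zeta$ in every model of $\mathcal P$ with $\Delta=0$. It rejects with probability at least $1-\zeta$ in every model of $\mathcal P$ with $\Delta\ge C_2\rho$.*

*(b) Suppose $L\ge L_0(d,\alpha,\beta,u_0,\lambda)$. Every test of $\Delta=0$ with level $\zeta$ on $\mathcal P$ has power at most $2\zeta$ in some model of $\mathcal P$ with $\Delta\ge c_1\rho$. This remains true in the subclass where $Z$ is uniform, $s(x)=x$, $h=0$, and $Z,U,\epsilon_Y$ are independent.*

Thus an arbitrary treatment effect and arbitrary additive confounding cost nothing in the rate.

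The algorithm uses a smoothed form of Lemma 1. Fix a smooth probability density $\phi$ supported in $I_1$, with distribution function $F$. Suppose $|f_i-\tau|\le2\lambda$ for each $i$. Taking $t=t'-\tau$ in Lemma 1 and integrating against $\phi(t')$ gives

$$D=\sum_{\rm cyc}\int m(z_1,u)\{F(u-f_2+\tau)-F(u-f_3+\tau)\}\,du. \tag{6}$$

The integrands vanish outside $I_3$.

The *spread* of three numbers is their maximum minus their minimum. Put $r=\sqrt\rho$, and split the sample into parts $S_1,\dots,S_7$ of size $N=\lfloor n/7\rfloor$. The *triangle testing algorithm* is as follows.

1. Estimate $f$ on $S_1$ by the piecewise polynomial estimator specified in the appendix. Add the mean residual on $S_2$, and call the result $\hat f$. For an observation $O=(Z,X,Y)$, put $T=\hat f(Z)$ and $V=X-T$. Its *bin* is $j(Z)=\lfloor T/r\rfloor$.

2. On $S_3$, compute $\hat p(u)=(Nr)^{-1}\sum_iK((u-V_i)/r)$, where $K$ is a fixed smooth symmetric density supported in $[-1,1]$. If $\hat p$ has a zero in $I_2$, accept and stop.

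3. Let $N_j$ count the observations of $S_4$ in bin $j$. For smooth $\chi$ supported in $I_2$, define
$$\hat B_j[\chi]=\frac{\sum_{i\in S_4,\ j(Z_i)=j}Y_i\,(\chi/\hat p)'(V_i)}{N_j+1/r},\qquad Q_O[\chi]=Y\,(\chi/\hat p)(V)-V\hat B_{j(Z)}[\chi].$$

4. For three observations, let $\bar T$ be the mean of $T_1,T_2,T_3$, and put $F_k(u)=F(u-T_k+\bar T)-V_k\,\phi(u-T_k+\bar T)$. If the $T_k$ have spread at most $\lambda$, set
$$H(O_1,O_2,O_3)=(T_3-T_2)\sum_{\rm cyc}Q_{O_1}[F_2-F_3].$$
Otherwise set $H=0$.

5. Let $O_i'$ and $O_i''$ be the $i$th observations of $S_5$ and $S_6$. Put $W(O)=N^{-1}\sum_iH(O,O_i',O_i'')$.

6. Divide $[0,1]^d$ into $M^d$ equal cubes, where $M=\lceil\rho^{-1/\gamma}\rceil$. Let $\Pi(z,z')$ be the kernel of the orthogonal projection, for Lebesgue measure, onto piecewise polynomials of degree less than $\gamma$. Reject if
$$\hat\theta=\frac1{N(N-1)}\sum_{i\ne k\in S_7}W(O_i)W(O_k)\Pi(Z_i,Z_k)>C_1\rho^2.$$

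The algorithm never estimates $s$ or $h$, and it uses no additive regression. The terms proportional to $V$ and $V_k$ cancel the first-order error of $\hat f$, in the manner of orthogonal scores (Chernozhukov et al 2018). Step 6 is the usual projection estimator of a quadratic functional (Laurent 1996).

### 3.3 TWO SEMI-INSTRUMENTS

Let $Z=(Z^{(1)},Z^{(2)})$, and suppose that

$$f=f^{(1)}+f^{(2)},\qquad g=a_1f^{(1)}+a_2f^{(2)}+b,$$

where $f^{(k)}$ depends only on $Z^{(k)}$. Let $\Sigma$ be the covariance matrix of $(f^{(1)},f^{(2)})$. The covariance matrix of $(f,g)$ has determinant

$$\Delta^2\,\mathrm{Var}\,f(Z)=(a_1-a_2)^2\det\Sigma.$$

For models in $\mathcal P$ with $\det\Sigma>0$, Theorem 2(a) therefore gives a test of $a_1=a_2$ that detects differences of order $\rho/\sqrt{\det\Sigma}$. The double instruments test implemented by Chu et al requires a linear $s$ and independent candidates. This one requires neither. We do not claim that its rate is optimal for this narrower hypothesis.

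## 4 EXAMPLES

### 4.1 A GAP THAT IS TOO LONG

Let $U$ be uniform on $(-1,1)$, so that $\ell=2$. Let $f(Z)$ take the values $-1$, $0$ and $1+\kappa$, where $0<\kappa<1$. Write $\{x\}$ for the fractional part of $x$, and define

$$s_0(x)=\{x\}\ \text{ for }x<1,\qquad s_0(x)=\{x-\kappa\}+\kappa\ \text{ for }x\ge1.$$

Then $s_0(X)-\{U\}$ equals $0$ when $f(Z)\le0$, and equals $\kappa$ when $f(Z)=1+\kappa$. Take this function of $Z$ as $g$. The regression of $Y$ is additive in $X$ and $U$, but the points $(-1,0)$, $(0,0)$ and $(1+\kappa,\kappa)$ are not collinear.

The longest gap is $(1+\kappa)\ell/2$. This proves the last assertion of Theorem 1. The threshold is analogous to the periodicity theorem of Fine and Wilf (1965).

### 4.2 AN OSCILLATING ERROR DENSITY

Since $s$ and $h$ need no smoothness, one might hope to drop the smoothness of $p$ too. That would make the problem impossible, in the sense that Shah and Peters (2020) established for conditional independence.

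**Proposition 1** *Let $d=1$ and let $L$ be large enough. Let $\mathcal P'$ be defined like $\mathcal P$, but without the bounds on $p'$ and $p''$. There is a model in $\mathcal P$ with $\Delta>0$ in which, for every $n$, every test of $\Delta=0$ with level $\zeta$ on $\mathcal P'$ has power at most $\zeta$.*

## 5 DISCUSSION AND FUTURE WORK

### 5.1 THE ASSUMPTIONS

We retain the additive structure and the exogeneity of $Z$ assumed by Chu et al. Given these, rejection is evidence of a direct effect of $Z$ on $Y$. Acceptance cannot exclude a direct effect proportional to $f$. Condition 2 keeps the first stage from being weak, and our constants depend on that bound.

### 5.2 FUTURE WORK

The algorithm uses $\gamma$ and the interval $I_3$, and its threshold depends on $L$. We have not optimized the constants or run simulations. A data-driven threshold and adaptation to unknown smoothness would be useful in practice. The dependence of the rate on a vanishing $\mathrm{Var}\,f(Z)$ is not determined here.

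## Appendix

**Proof of Lemma 1.**

For any integrable function $k$, we have $\sum_{\rm cyc}\int_{t+f_2}^{t+f_3}k=0$. We may therefore subtract the same function $s(f_1+u)+h(u)$ from all three integrands. The $i$th becomes $g_i+s(f_i+u)-s(f_1+u)$. The constants $g_i$ contribute $D$.

Suppose $s$ is bounded, with primitive $S$. The common term $s(f_1+u)$ contributes zero, and the remaining terms contribute

$$\sum_{\rm cyc}\{S(t+f_1+f_3)-S(t+f_1+f_2)\}=0.$$

For general $s$, truncate it at $\pm R$ and let $R\to\infty$. Truncation does not increase the integrable functions $|s(f_i+u)-s(f_1+u)|$, so dominated convergence applies. ∎

**Proof of Theorem 1.**

If $g=af+b$, take $s_1(x)=s(x)+ax+b$ and $h_1(u)=h(u)-au$.

Conversely, suppose the regression is additive, and put $s_0=s-s_1$ and $h_0=h-h_1$. By independence and Fubini's theorem, there is a set $\mathcal Z_0$ of probability one such that, for every $z\in\mathcal Z_0$,

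$$s_0(f(z)+u)+g(z)+h_0(u)=0\quad\text{for almost every }u\text{ under the law of }U. \tag{7}$$

We may take $f(\mathcal Z_0)$ to be a dense subset of the support of $f(Z)$. By (7), $f(z)$ determines $g(z)$ on $\mathcal Z_0$, so the points $(f(z),g(z))$ form a graph. If $f(Z)$ is constant, we are done. Otherwise we show that any three of these points whose abscissae have spread less than $\ell$ are collinear, with a suitable $\ell>0$ in case (ii).

In case (i), apply Lemma 1 to the left side of (7), choosing $t$ so that the integrals stay in the given interval. This gives $D=0$.

In case (ii), take a bounded set $A$ of positive measure on which the density of $U$ is positive, and put $A_v=A\cap(A-v)$. Choose $\ell>0$, smaller than the length of the support of $f(Z)$, such that $|A_v|>0.9|A|$ for $|v|\le\ell$. For $v=f(z)-f(z')$ with $z,z'\in\mathcal Z_0$, equation (7) gives

$$h_0(u+v)-h_0(u)=g(z)-g(z')\quad\text{for almost every }u\in A_v.$$

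Such $v$ are dense in $[-\ell,\ell]$, and translation is continuous for local convergence in measure. Hence, for every $|v|\le\ell$, the left side is almost everywhere on $A_v$ a constant $k(v)$, and $k$ is continuous. When $|v|,|v'|,|v+v'|\le\ell$, the set $A_v\cap A_{v+v'}$ has positive measure, so $k(v+v')=k(v)+k(v')$. Thus $k$ is linear, which gives the collinearity.

In both cases, all gaps are shorter than $\ell/2$. Any three abscissae therefore belong to a finite increasing sequence in $f(\mathcal Z_0)$ whose steps are shorter than $\ell/2$. Consecutive triples in that sequence are collinear, so the whole graph lies on a line.

Finally, $\sigma(f(Z),U)=\sigma(X,U)$ is contained in $\sigma(Z,U)=\sigma(Z,X)$. Taking expectations in the variance condition of (5) gives $E[Y\mid Z,X]=E[Y\mid X,U]$, so (5) implies our condition. For a semi-instrument, $Y$ is a function of $(f(Z),U,\epsilon_Y)$. Under the stated independence, its law given $(Z,U)$ depends only on $(f(Z),U)$, and (5) follows. Sharpness was shown in Section 4.1. ∎

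**Conventions for Theorem 2.**

Constants $c,C>0$ depend only on $\zeta$, the parameters of $\mathcal P$, and the fixed kernels. The sample size is large, and all $O$ and $o$ terms are uniform over $\mathcal P$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product under the law of $Z$. Norms with subscripts $1,2,\infty$ refer to Lebesgue measure.

The coefficients of the projection of $g$ on $1$ and $f$ are bounded, by condition 2. Absorbing that projection into $s$ and $\epsilon_Y$ changes neither the data, nor $m$, nor $D$. In Lemma 2 and in part (a), we may therefore assume

$$\|g\|=\Delta,\qquad\|g\|_{C^\gamma}\le C,$$

with condition 4 holding for a larger constant.

The next lemma shows that narrow triangles detect every violation.

**Lemma 2** *For independent copies $Z_1,Z_2,Z_3$ of $Z$, we have $ED^2\le C\Delta^2$ and*

$$J:=E\big[D^2\,1\{f(Z_1),f(Z_2),f(Z_3)\text{ have spread at most }\lambda/2\}\big]\ge c\Delta^2.$$

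*Proof.* The first bound holds because $f$ is bounded and $\|g\|=\Delta$.

The range of $f$ is an interval $[t_0,t_0+R]$ with $c\le R\le2L$. Put $k=\lceil10L/\lambda\rceil$ and $\kappa=R/k\le\lambda/5$. For $0\le j\le k$, let

$$A_j=\{z:|f(z)-t_0-j\kappa|\le\kappa/4\}.$$

By Hölder continuity and condition 1, each $A_j$ has probability at least $c$. Draw independent points $Z^j$ from the law of $Z$ conditioned on $A_j$. Let $l_j$ be the affine function that maps $f(Z^i)$ to $g(Z^i)$ for $i=j-1,j$.

Successive values $f(Z^j)$ differ by at least $\kappa/2$. Hence

$$|g(z)-l_j(f(z))|\le C|D(z,Z^{j-1},Z^j)|,\qquad \sup_{[t_0,t_0+R]}|l_{j+1}-l_j|\le C|D(Z^{j-1},Z^j,Z^{j+1})|.$$

Use the first bound when $f(z)\in[t_0+(j-1)\kappa,\,t_0+j\kappa]$, and use the second to pass from $l_j$ to $l_1$. Every triple involved has spread at most $5\kappa/2\le\lambda/2$. With $z$ drawn independently from the law of $Z$, each triple has density at most $C$ relative to the law of $(Z_1,Z_2,Z_3)$. Therefore $\Delta^2\le E\|g-l_1\circ f\|^2\le CJ$. ∎

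**Proof of Theorem 2(a).**

Put $\eta=(\log n/n)^{\gamma/(2\gamma+d)}$ and $\Lambda=1+(nr^5)^{-1/2}$. We will use

$$nr^4\ge1,\qquad \eta\Lambda=o(r),\qquad M^d\asymp n^2\rho^4. \tag{8}$$

To check the middle relation, let $x=\gamma/d$. Apart from logarithms, $\eta/r$ and $\eta(nr^5)^{-1/2}/r$ are powers of $n$, with the negative exponents

$$\frac{x}{4x+1}-\frac{x}{2x+1}\qquad\text{and}\qquad-\frac{2x^2+x+1}{(8x+2)(2x+1)}.$$

Steps 1 to 5 discard a fixed finite number of events. We choose the constants so that their total probability is at most $\zeta/2$.

*Step 1: the first stage.* Divide $[0,1]^d$ into equal cubes with side of order $\eta^{1/\gamma}$. Divide $S_1$ into $\lceil8\log n\rceil$ groups of nearly equal size. In each cube and group, fit $X$ by a least squares polynomial of degree less than $\gamma$, in coordinates rescaled to the unit cube. Use zero if the fit is singular. Take coefficientwise medians over the groups.

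The expected number of observations in one cube and group is of order $\eta^{-2}$. By condition 1 and Chebyshev's inequality, with probability at least $0.9$ the actual number has this order and the Gram matrix has least eigenvalue at least $c\eta^{-2}$. Given such a design, the fitted coefficients differ from those of the Taylor polynomial of $f$ by $O(\eta)$ in root mean square. Each fit is thus within $C\eta$ with probability at least $3/4$.

By Hoeffding's inequality, the median fails in a given cube with probability at most $1/n$. There are $o(n)$ cubes. Applying Chebyshev's inequality to the mean residual on $S_2$, we may assume that $\delta=f-\hat f$ satisfies

$$\|\delta\|_\infty\le C\eta,\qquad |E\delta(Z)|\le Cn^{-1/2}.$$

Condition on $S_1,S_2$ from now on. Then $V=U+\delta(Z)$, and there are $O(1/r)$ bins. Also, $V\in I_2$ implies $U\in I_3$, where $E[Y^2\mid Z,U]\le C$.

*Step 2: the density.* For $u\in I_2$,

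$$E\hat p(u)=E\int K(t)\,p(u-\delta(Z)-rt)\,dt=p(u)-p'(u)E\delta(Z)+O(r^2)=p(u)+O(\rho).$$

The first two derivatives of $E\hat p$ are bounded on $I_2$. Also $\mathrm{Var}\,\hat p^{(k)}(u)\le C/(nr^{2k+1})$ for $k=0,1,2$. By (8) and Markov's inequality, we may restrict to the event $\mathcal E$ on which, with norms taken over $I_2$,

$$\|\hat p-p\|_2^2\le Cr^3,\qquad\|\hat p'\|_2\le C,\qquad\|\hat p''\|_2\le C\Lambda.$$

The inequality $\|k\|_\infty^2\le C\|k\|_2(\|k\|_2+\|k'\|_2)$, applied to $k=\hat p-p$, shows that $\hat p\ge1/(2L)$ on $I_2$. Let $\chi$ be smooth and supported in $I_2$, with $\|\chi\|_{C^2}\le1$. On $\mathcal E$, the function $\psi=\chi/\hat p$ satisfies

$$\|\psi\|_\infty+\|\psi'\|_2\le C,\qquad\|\psi''\|_1\le C\Lambda. \tag{9}$$

*Step 3: the bias of $Q$.* Let $\bar Q_z[\chi]$ be the mean of $Q_O[\chi]$ over a new observation with $Z=z$. We show that there is a function $e$, determined by the model and $S_1,S_2$, such that for almost every $z$ and every fixed $\chi$ as above,

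$$E_{S_3,S_4}\Big[1_{\mathcal E}\Big(\bar Q_z[\chi]-\int m(z,u)\chi(u)\,du\Big)^2\Big]\le e(z)^2,\qquad \|e\|\le C(\rho+\eta\Delta). \tag{10}$$

Put $B(z)=\int m(z,u)\psi'(u)p(u)\,du$. We have

$$E[Y\psi(V)\mid Z=z]=\int m(z,u)\psi(u+\delta(z))p(u)\,du,\qquad E[V\mid Z=z]=\delta(z).$$

Taylor's formula in $L^1$ and (9) give

$$\bar Q_z[\chi]-\int m(z,\cdot)\chi=\int m(z,\cdot)\chi\Big(\frac p{\hat p}-1\Big)+\delta(z)\{B(z)-\hat B_{j(z)}[\chi]\}+O(\eta^2\Lambda). \tag{11}$$

The last term is $O(\rho)$ by (8). For the first term, write

$$\frac p{\hat p}-1=\frac{p-\hat p}{p}+\frac{(p-\hat p)^2}{p\hat p}.$$

The quadratic part contributes $O(r^3)$ on $\mathcal E$. The linear part is the integral of $p-\hat p$ against a fixed bounded function. It has mean $O(\rho)$ and variance $O(1/n)$. So the first term of (11), multiplied by $1_{\mathcal E}$, has mean square $O(\rho^2)$.

For the middle term, condition on $S_3$ in $\mathcal E$, and let $z'$ lie in the bin $j=j(z)$. Then $|f(z')-f(z)|\le Cr$. The substitution $x=f(z)+u$ moves the shift from $s$ onto $\psi'p$. Hence the contribution of $s$ to $B(z')-B(z)$ is at most $Cr\|(\psi'p)'\|_1\le Cr\Lambda$ in absolute value. The contribution of $h$ is zero. Since $E[Y\psi'(V)\mid Z=z']=B(z')+O(\eta\Lambda)$, we obtain

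$$\big|E[Y\psi'(V)\mid Z=z']-B(z)\big|\le C\{r\Lambda+|g(z)|+|g(z')|\}.$$

By (9), $|B(z)|$ and $E[Y^2\psi'(V)^2\mid Z]$ are bounded. Now

$$\hat B_j[\chi]-B(z)=\frac{\sum_i\{Y_i\psi'(V_i)-B(z)\}-B(z)/r}{N_j+1/r},$$

and, given $N_j$, the summands are independent and identically distributed. The conditional mean square is therefore at most a constant times

$$r^2\Lambda^2+g(z)^2+E[g(Z)^2\mid j(Z)=j]+\frac{N_j+r^{-2}}{(N_j+1/r)^2}.$$

The last fraction is at most $1/\{r(N_j+1)\}$. Its expectation is at most $1/(rN\pi_j)$, where $\pi_j$ is the probability of bin $j$. Thus the first inequality of (10) holds with

$$e(z)^2=C\rho^2+C\eta^2\Big\{r^2\Lambda^2+g(z)^2+E[g(Z)^2\mid j(Z)=j(z)]+\frac1{rN\pi_{j(z)}}\Big\}.$$

There are $O(1/r)$ bins, so the expression in braces has mean at most $C\{r^2\Lambda^2+\Delta^2+1/(nr^2)\}$. By (8), this completes the proof of (10).

*Step 4: an envelope.* On $\mathcal E$, simultaneously for all $\chi$, we have $|\hat B_j[\chi]|\le C\|\chi\|_{C^2}B_j^*$, where

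$$B_j^*=\frac{\sum_{i\in S_4,\ j(Z_i)=j}|Y_i|\,(1+|\hat p'(V_i)|)\,1\{V_i\in I_2\}}{N_j+1/r}.$$

Given $S_3$ and the bin counts, $B_j^*$ has bounded mean, and its variance is at most $CN_j/(N_j+1/r)^2\le Cr$. Summing the variances over the bins gives $E\max_j(B_j^*)^2\le C$. We may therefore assume $\max_jB_j^*\le C$.

Put $G(O)=1+|V|+|Y|\,1\{V\in I_2\}$. In step 4 of the algorithm, $F_2-F_3$ is supported in $I_2$ and has $C^2$ norm at most $C(1+|V_2|+|V_3|)$. Consequently

$$|H(O_1,O_2,O_3)|\le C\,G(O_1)G(O_2)G(O_3),\qquad E[G^2\mid Z]\le C. \tag{12}$$

*Step 5: the regression of $W$ on $Z$.* Let $A$ be the event that $T_1,T_2,T_3$ have spread at most $\lambda$. With expectations taken over new observations, define

$$\mu_0(z)=E[1_A(T_3-T_2)D\mid Z_1=z],\quad \mu_1(z)=E[H\mid Z_1=z],\quad \mu(z)=E[W\mid Z=z].$$

The three observations are independent, and $Q$ is linear in $\chi$. Hence

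$$E[H\mid Z_1,Z_2,Z_3]=1_A(T_3-T_2)\sum_{\rm cyc}\bar Q_{Z_1}[\chi_1],$$

where $\chi_1$ is $F_2-F_3$ with each $V_k$ replaced by $\delta(Z_k)$. This function does not depend on $S_3$ or $S_4$, and it has bounded $C^2$ norm. By Taylor's formula, it differs uniformly by $O(\eta^2)$ from the expression in braces in (6), with $\tau=\bar T$. Apply (10) for each fixed triple, and then use (6), Fubini's theorem and Jensen's inequality. This gives

$$E\big[1_{\mathcal E}\|\mu_1-\mu_0\|^2\big]\le C(\rho+\eta\Delta)^2.$$

Given $S_1,\dots,S_4$, the quantity $\mu(z)$ is an average of $N$ independent variables with mean $\mu_1(z)$. Their variances are bounded, by (12). Also $|W(O)|\le C\,G(O)\,N^{-1}\sum_iG(O_i')G(O_i'')$. By Markov's inequality, we may assume that

$$\|\mu-\mu_0\|\le C(\rho+\eta\Delta),\qquad E[W^2\mid Z]\le C. \tag{13}$$

Lemma 2 gives $\|\mu_0\|\le C\Delta$. Both $A$ and $D$ are invariant under cyclic permutations, so

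$$\langle\mu_0,g\rangle=E[1_AD\,g(Z_1)\{f(Z_3)-f(Z_2)\}]+O(\eta\Delta^2)=\tfrac13E[1_AD^2]+O(\eta\Delta^2)\ge c\Delta^2. \tag{14}$$

The last inequality holds because, for large $n$, $A$ contains the event in Lemma 2.

*Step 6: level and power.* Condition on $S_1,\dots,S_6$ satisfying (13). The mean of $\hat\theta$ is $\theta=\|\Pi(\mu q)\|_2^2$. The variance formula for a U-statistic, together with $\iint\Pi(z,z')^2\,dz\,dz'\le CM^d$, gives

$$\mathrm{Var}\,\hat\theta\le C(\theta/n+M^d/n^2)\le C(\rho^2\theta+\rho^4).$$

Hence $|\hat\theta-\theta|\le\theta/2+C\rho^2$ with probability at least $1-\zeta/2$.

If $\Delta=0$, then $\mu_0=0$, and (13) gives $\theta\le C\rho^2$. A large enough $C_1$ therefore gives level $\zeta$.

For the power, note that $\|g-\Pi g\|\le CM^{-\gamma}\le C\rho$. By the Cauchy–Schwarz inequality, (13) and (14),

$$C\sqrt\theta\,\Delta\ \ge\ \int\Pi(\mu q)\,g\ =\ \langle\mu,\Pi g\rangle\ \ge\ c\Delta^2-C(\rho+\eta\Delta)\Delta-C(\Delta+\rho)\rho.$$

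If $\Delta\ge C_2\rho$ with $C_2$ large, this gives $\theta\ge c\Delta^2$. Increasing $C_2$ then gives $\hat\theta>C_1\rho^2$ with probability at least $1-\zeta$. ∎

**Proof of Theorem 2(b).**

We construct a mixture of alternatives under which each single observation has the null distribution. Matching single observations in this way is familiar from variance estimation (Shen et al 2020, Aronow and Lopatto 2026). Here random phases make the match exact while keeping the errors independent of $Z$.

Let $w$ be smooth, supported in $[-1,1]^d$, and equal to $1$ on $[-1/2,1/2]^d$. Let the $\xi_j$, $j\in\mathbb Z^d$, be independent and uniform on $[-\pi,\pi]$. Put $\sigma=c_0\rho$ and

$$v(z)=\sigma\cos\Big(\sum_j\xi_j\,w(Mz-j)\Big).$$

For small $c_0$, we have $\|v\|_{C^\gamma}\le C\sigma M^\gamma\le1$. At every $z$, some $\xi_j$ has coefficient one, so the phase is uniform modulo $2\pi$. Thus the law $\nu$ of $v(z)$ does not depend on $z$. It has mean zero and variance $\sigma^2/2$.

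Let $\Phi$ denote the standard normal law, and let $f_0(z)$ be the first coordinate of $z$. Take $Z$ uniform, $s(x)=x$, and $Z,U,\epsilon_Y$ independent. There are two cases.

* If $\beta\le\alpha$, take $f=f_0$ and $U\sim\Phi$. The null has $g=f_0$ and $\epsilon_Y\sim\nu*\Phi$. The alternatives have $g=f_0+v$ and $\epsilon_Y\sim\Phi$.
* If $\alpha<\beta$, take $g=f_0$ and $\epsilon_Y\sim\Phi$. The null has $f=f_0$ and $U\sim\nu*\Phi$. The alternatives have $f=f_0+v$ and $U\sim\Phi$.

All these models belong to $\mathcal P$ when $L\ge L_0$ and $n$ is large.

*Separation.* Values of $v$ at points more than $2/M$ apart in the maximum norm are independent. Hence $\|v\|^2/\sigma^2$, $\langle v,1\rangle/\sigma$ and $\langle v,f_0\rangle/\sigma$ have variances $O(M^{-d})$. Their means are $1/2$, $0$ and $0$. With probability tending to one, $v$ is therefore at distance at least $\sigma/2$ from the span of $1$ and $f_0$.

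In both cases, $\Delta^2\,\mathrm{Var}f$ equals the determinant of the covariance matrix of $(f_0,v)$, and $\mathrm{Var}f/\mathrm{Var}f_0\to1$. So $\Delta\ge\sigma/4$ with probability tending to one.

*Indistinguishability.* An observation is equivalent to $(Z,\ X-f_0(Z),\ Y-X-f_0(Z))$. One of the last two coordinates is independent standard normal noise under both hypotheses. Call the other $R$.

Condition on $Z_1,\dots,Z_n$. Under the null, the $R_i$ are independent with law $\nu*\Phi$. Under the mixture, $R_i$ is $v(Z_i)$ plus independent standard normal noise, so it has the same marginal law. The Kullback–Leibler divergence of the mixture from the null is therefore

$$\sum_iI(R_i;R_1,\dots,R_{i-1}),$$

where $I$ denotes mutual information under the mixture.

We need a contraction inequality. Let $\varphi$ be the standard normal density, and let $\nu'$ be any law on $[-\sigma,\sigma]$. The densities of $\nu'*\Phi$ and $\nu*\Phi$ differ at $x$ by at most $2\sigma\,\mathrm{TV}(\nu',\nu)\sup_{|t|\le1}|\varphi'(x-t)|$. The second density is at least $\inf_{|t|\le1}\varphi(x-t)$. Bounding the divergence by the chi-square divergence, and then using Pinsker's inequality, gives

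$$\mathrm{KL}(\nu'*\Phi\,\|\,\nu*\Phi)\le C\sigma^2\,\mathrm{TV}(\nu',\nu)^2\le C\sigma^2\,\mathrm{KL}(\nu'\,\|\,\nu). \tag{15}$$

Fix $i$. Let $\xi^{\rm out}$ consist of the $\xi_j$ with $w(MZ_i-j)=0$, and let $J_i=\{k\ne i:\|Z_k-Z_i\|_\infty\le2/M\}$. The variable $R_i$ is independent of $\xi^{\rm out}$. For $k\notin J_i\cup\{i\}$, $R_k$ is a function of $\xi^{\rm out}$ and its own noise. Therefore

$$I(R_i;R_1,\dots,R_{i-1})\le I(R_i;R_{J_i}\mid\xi^{\rm out})\le C\sigma^2I(v(Z_i);R_{J_i}\mid\xi^{\rm out})\le C\sigma^4|J_i|.$$

The second inequality is (15), with $\nu'$ the law of $v(Z_i)$ given $R_{J_i}$ and $\xi^{\rm out}$. The third holds because, given all the $\xi_j$, the law of $R_{J_i}$ has divergence at most $|J_i|\sigma^2/2$ from a standard normal vector.

Since $E|J_i|\le CnM^{-d}$, the total divergence is at most $C\sigma^4n^2M^{-d}\le Cc_0^4$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $\zeta/2$. A test of level $\zeta$ then has average power at most $3\zeta/2$. For large $n$, the alternatives with $\Delta\ge\sigma/4$ carry more than $3/4$ of the mixture. The power is therefore at most $2\zeta$ at one of them. ∎

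**Proof of Proposition 1.**

Let $Z$ be uniform on $[0,1]$. Let $f_0$ be smooth, zero on $[0,1/2]$, and strictly increasing on $[1/2,1]$. Let $w$ be a nonzero smooth function supported in $(0,1/2)$, with $0\le w\le1$.

For large $t$, define a model $P_t$ by $f=f_0+w/t$, $g=0$ and $s(x)=x+\sin tx$. Let $U$ have density proportional to $\varphi(u)(1+\frac12\cos tu)$, and let $\epsilon_Y$ be an independent standard normal variable. Then $P_t\in\mathcal P'$, and $Z$ is an instrument. As $t\to\infty$, the density at a fixed point $(z,x,y)$ is

$$(1+o(1))\,\varphi(x-f_0(z))\,\big\{1+\tfrac12\cos(tx-tf_0(z)-w(z))\big\}\,\varphi(y-x-\sin tx).$$

Average the density of $n$ observations over $t\in[R,2R]$, and let $R\to\infty$. For almost every sample, the $x_i$ and the nonzero $f_0(z_i)$ are linearly independent over the rationals. By the Kronecker–Weyl theorem, their multiples by $t$ become independent and uniform modulo $2\pi$.

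The average therefore converges almost everywhere to the density of $n$ observations from the following model $P_\infty$:

$$X=f_0(Z)+U,\qquad Y=X+\sin\Theta+\epsilon.$$

Here $U$, $\epsilon$ and $(Z,\Theta)$ are independent, and $U$ and $\epsilon$ are standard normal. Given $Z=z$, the angle $\Theta$ has density $\{1+\frac12\cos(\theta-w(z))\}/(2\pi)$ if $z\le1/2$, and is uniform otherwise.

This model belongs to $\mathcal P$, with $s(x)=x$, $h=0$ and $g=\frac14\sin w$. It has $\Delta>0$, because $g$ varies where $f_0$ is constant. By Scheffé's lemma, the convergence holds in total variation. The rejection probability under $P_\infty$ is thus a limit of averages of null rejection probabilities, so it is at most $\zeta$. ∎
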